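# A short proof of the complexity of the adaptive generic proximal bundle method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the iteration bound $T_1T_2T_3$ obtained by Guigues, Monteiro, Tran and Henarejos for their adaptive generic proximal bundle method. The same argument gives the sharper bound $(2T_1+T_2-2)T_3$.

## 1. Introduction

Adaptive GPB [3] is a proximal bundle method that halves or doubles its stepsize according to how fast a computable gap contracts. Its complexity theorem [3, Theorem 3.6] is proved there with the help of four results imported from [2] and [4]. We derive the theorem, with the same constants, from two elementary inequalities, (3) and (5) below. We first fix the setting.

Write $\overline{\mathrm{Conv}}_\mu(\mathbb R^n)$ for the set of proper lower semicontinuous functions $\Psi$ such that $\Psi-\frac\mu2\|\cdot\|^2$ is convex, where the norm is Euclidean. The problem is

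$$\phi_*:=\min\{\phi(x):=f(x)+h(x):x\in\mathbb R^n\}.\tag{1}$$

We make the assumptions of [3], for some $M,L,\mu\ge0$ (the first two are denoted there by $\overline M_f$ and $\overline L_f$):

- **(A1)** $f\in\overline{\mathrm{Conv}}_0(\mathbb R^n)$, $h\in\overline{\mathrm{Conv}}_\mu(\mathbb R^n)$, $\operatorname{dom}h\subset\operatorname{dom}f$, and an oracle returns $f'(x)\in\partial f(x)$ at each $x\in\operatorname{dom}h$;
- **(A2)** the minimum in (1) is attained;
- **(A3)** $\|f'(u)-f'(v)\|\le2M+L\|u-v\|$ for all $u,v\in\operatorname{dom}h$.

A point $y$ is an *$\bar\varepsilon$-solution* if $\phi(y)-\phi_*\le\bar\varepsilon$.

The closest earlier work, besides [3], is the fixed-stepsize analysis of Liang and Monteiro [4] and the FSCO framework of Guigues, Liang and Monteiro [2]. Our proof simplifies the argument spread over these three papers in three ways.

First, the length of a cycle (one call to the inner subroutine) depends on its initial gap. The bound used in [3] is [4, Lemma 4.7]. Its proof estimates a prox step for a small auxiliary stepsize, and then returns to the actual stepsize through a lemma comparing two prox subproblems. We observe instead that a linearization of $\phi$ can fall below $\phi_*$ only at a linear rate. Completing a square then bounds the first step for every stepsize at once.

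Second, we examine the run only until it finds an $\bar\varepsilon$-solution. During that time, each change of prox-center reduces the squared distance to a minimizer by at least a fixed amount. This one fact both counts the prox-centers and keeps them bounded. It replaces the FSCO framework, its lemma on weighted recursions, and the separate boundedness argument behind [4, Lemma 4.7].

Third, we count stepsize reductions over the whole run. This removes the grouping of cycles into stages and gives the sharper bound.

Several ingredients are borrowed. The contraction computation in Lemma 3.1 is that of [4], with different constants. Showing that distances decrease until the target is reached is classical for subgradient methods [9]. The limit along a segment in Proposition 3.3 is the device associated with Minty [6]. Balancing halvings against doublings follows Nesterov [8].

Other analyses concern different methods. The variable-stepsize bundle methods of [2] and of Monteiro and Zhang [7] are studied on a bounded domain, where the diameter controls the initial gap. Liao and Zheng [5] give a modular analysis with a fixed stepsize, other stopping tests, and models that dominate the newest cut.

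Section 2 recalls the method, Section 3 contains the proof, and Section 4 concludes. Appendix A explains the conventions needed to read the statement of [3].

## 2. Adaptive GPB

We recall the method of [3]. Its parameters are $\tau\in(0,1)$, $\kappa_1\le1\le\kappa_2$, a tolerance $\bar\varepsilon>0$, an initial stepsize $\lambda_0>0$ and a cap $\overline\lambda>0$. For $v\in\operatorname{dom}h$, define the convex function

$$\ell_v(u):=f(v)+\langle f'(v),u-v\rangle+h(u).$$

Given a prox-center $c$, a stepsize $\lambda$ and a model $\Gamma\le\phi$, one *iteration* solves

$$\min_{u\in\mathbb R^n}\Big\{\Gamma(u)+\frac1{2\lambda}\|u-c\|^2\Big\}.\tag{2}$$

### 2.1. Bundle update

Let $x$ solve (2). The bundle update BU returns any $\Gamma^+\in\overline{\mathrm{Conv}}_\mu(\mathbb R^n)$ with

$$\tau\bar\Gamma+(1-\tau)\ell_x\le\Gamma^+\le\phi .$$

Here $\bar\Gamma\in\overline{\mathrm{Conv}}_\mu(\mathbb R^n)$ is any function that can replace $\Gamma$ in (2) without changing the minimizer or the optimal value. The OneCut update $\Gamma^+=\tau\Gamma+(1-\tau)\ell_x$ is an example. Our analysis covers every implementation of BU.

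### 2.2. Subroutine

A *cycle* receives $\lambda>0$ and $c,\tilde y_0\in\operatorname{dom}h$. It repeats the following steps for $i=1,2,\dots$

1. For $i=1$, take any $\Gamma_1\in\overline{\mathrm{Conv}}_\mu(\mathbb R^n)$ with $\ell_c\le\Gamma_1\le\phi$. For $i>1$, obtain $\Gamma_i$ by applying BU to $\Gamma_{i-1}$.
2. Let $\tilde x_i$ and $m_i$ be the minimizer and optimal value of (2) for $\Gamma=\Gamma_i$. Let $\tilde y_i$ minimize $\phi$ over $\{\tilde x_i,\tilde y_{i-1}\}$. Put
$$t_i=\phi(\tilde y_i)-m_i,\qquad \alpha_i=\frac{t_i-\bar\varepsilon/4}{\tau^{i-1}(t_1-\bar\varepsilon/4)}\quad(\alpha_1=1).$$
3. If $t_i\le\bar\varepsilon/2$, stop and output $(\tilde x_i,\tilde y_i)$. The cycle is then *very good* if $\alpha_i\le\kappa_1$, and *good* otherwise. If $t_i>\bar\varepsilon/2$ and $\alpha_i>\kappa_2$, stop without output. The cycle is then *bad*.

We call a cycle *serious* if it is good or very good. The lower bounds on the models ensure that every $\tilde x_i$ lies in $\operatorname{dom}h$.

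### 2.3. Main loop

Start from $\hat x_0=\hat y_0=x_0\in\operatorname{dom}h$, $\lambda=\lambda_0$ and $k=1$, and repeat the following steps.

1. Run a cycle with stepsize $\lambda$ and $(c,\tilde y_0)=(\hat x_{k-1},\hat y_{k-1})$.
2. If it is bad, replace $\lambda$ by $\lambda/2$. If it is very good, replace $\lambda$ by $\min\{2\lambda,\overline\lambda\}$.
3. If it is serious, call its output $(\hat x_k,\hat y_k)$ and increase $k$ by one.

## 3. Complexity analysis

We bound in turn the stepsizes, the number of serious cycles and the length of a cycle. Theorem 3.4 then combines these bounds.

Let $x_*$ be the minimizer of $\phi$ nearest to $x_0$, and let $d_0=\|x_0-x_*\|$. The constants of [3], written in terms of $\bar\varepsilon$, are

$$\underline\lambda=\frac{\tau}{1-\tau}\cdot\frac{\bar\varepsilon}{8(4M^2+\bar\varepsilon L)},\qquad \bar t=M^2+4(2+L)R^2,$$

where $R=d_0\max\{1,2\overline\lambda L\}+\overline\lambda M$, and

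$$T_1=\min\Big\{\Big(1+\frac1{\mu\underline\lambda}\Big)\log\Big(1+\frac{\mu d_0^2}{\bar\varepsilon}\Big),\ \frac{d_0^2}{\underline\lambda\bar\varepsilon}\Big\},$$

$$T_2=1+\Big\lceil\log_2\frac{\overline\lambda}{\underline\lambda}\Big\rceil,\qquad T_3=2+\Big\lceil\frac1{\log(1/\tau)}\log\frac{\kappa_2(\bar t-\bar\varepsilon/4)}{\bar\varepsilon/4}\Big\rceil .$$

For $\mu=0$, $T_1$ is the second term of the minimum.

*Remark on the conventions.* We make explicit two conventions that [3] leaves tacit. First, each of $T_1$ and $T_3$ is read as $1$ if its formula is undefined or gives less than $1$. Second, $\lambda_0\in[\underline\lambda,\overline\lambda]$, since the proof in [3] uses that all stepsizes lie in this interval. Without these conventions the bound fails (Appendix A). Arbitrary $\lambda_0$ is treated after Theorem 3.4.

We now state the two inequalities. For $u,v,w\in\operatorname{dom}h$, the subgradient inequality $f(u)-f(w)\le\langle f'(u),u-w\rangle$ and (A3) give

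$$\phi(u)-\phi(w)\le\ell_v(u)-\ell_v(w)+(2M+L\|u-v\|)\,\|u-w\|.\tag{3}$$

Since $\ell_v(v)=\phi(v)$, the case $w=v$ reads

$$\phi(u)\le\ell_v(u)+(2M+L\|u-v\|)\,\|u-v\|.\tag{4}$$

Next, a $\nu$-strongly convex function with minimizer $x$ exceeds its minimum at $u$ by at least $\frac\nu2\|u-x\|^2$ [1, Theorem 5.25]. Hence, at every iteration and for every $u$,

$$\Gamma_i(u)+\frac1{2\lambda}\|u-c\|^2\ge m_i+\frac{1+\lambda\mu}{2\lambda}\|u-\tilde x_i\|^2 .\tag{5}$$

The same holds with $\Gamma_i$ replaced by the function $\bar\Gamma_i$ that BU associates with it. Since $\Gamma_i\le\phi$, the case $u=x_*$ gives

$$(1+\lambda\mu)\|\tilde x_i-x_*\|^2+2\lambda(m_i-\phi_*)\le\|c-x_*\|^2.\tag{6}$$

**Lemma 3.1.** *A cycle with $\lambda\le4\underline\lambda$ is not bad. Consequently, all stepsizes lie in $[\underline\lambda,\overline\lambda]$.*

*Proof.* The hypothesis says that $\tau/(2\lambda)\ge(1-\tau)(4M^2/\bar\varepsilon+L)$. For consecutive iterations of the cycle, put $\rho=\|\tilde x_{i+1}-\tilde x_i\|$. Evaluate $\Gamma_{i+1}\ge\tau\bar\Gamma_i+(1-\tau)\ell_{\tilde x_i}$ at $\tilde x_{i+1}$. Applying (5) to $\bar\Gamma_i$ and (4) to $\ell_{\tilde x_i}$, we get

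$$\begin{aligned}
m_{i+1}&\ge\tau\Big(m_i+\frac{\rho^2}{2\lambda}\Big)+(1-\tau)\big(\phi(\tilde x_{i+1})-2M\rho-L\rho^2\big)\\
&\ge\tau m_i+(1-\tau)\big(\phi(\tilde x_{i+1})-\bar\varepsilon/4\big),
\end{aligned}$$

where the second line uses $2M\rho\le\bar\varepsilon/4+4M^2\rho^2/\bar\varepsilon$. Subtracting this from $\phi(\tilde y_{i+1})\le\tau\phi(\tilde y_i)+(1-\tau)\phi(\tilde x_{i+1})$ gives

$$t_{i+1}-\bar\varepsilon/4\le\tau(t_i-\bar\varepsilon/4).$$

So either $t_1\le\bar\varepsilon/2$, or $\alpha_i\le1\le\kappa_2$ throughout the cycle. In neither case is the cycle bad. The last assertion follows because only stepsizes above $4\underline\lambda$ are halved, and increases are capped at $\overline\lambda$. ∎

Inequality (6), used at the last iteration of a cycle, controls the prox-centers.

**Lemma 3.2.** *Suppose that $k\ge0$ serious cycles have been completed and none of $\hat y_1,\dots,\hat y_k$ is an $\bar\varepsilon$-solution. Then $\|\hat x_k-x_*\|\le d_0$ and $k\le T_1$.*

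*Proof.* Put $d_j=\|\hat x_j-x_*\|$ and $\sigma=\mu\underline\lambda$. For $1\le j\le k$, the $j$th serious cycle ends with $m_i\ge\phi(\hat y_j)-\bar\varepsilon/2>\phi_*+\bar\varepsilon/2$. By (6) and $\lambda\ge\underline\lambda$,

$$(1+\sigma)d_j^2+\underline\lambda\bar\varepsilon\le d_{j-1}^2 .$$

Therefore $d_k\le d_0$ and $\underline\lambda\bar\varepsilon\sum_{j=0}^{k-1}(1+\sigma)^j\le d_0^2$. The latter inequality gives both $k\le d_0^2/(\underline\lambda\bar\varepsilon)$ and $(1+\sigma)^k\le1+\mu d_0^2/\bar\varepsilon$. Since $\log(1+\sigma)\ge\sigma/(1+\sigma)$, we obtain $k\le T_1$. ∎

The same inequality, used at the first iteration of a cycle, controls its length.

**Proposition 3.3.** *A cycle with $d:=\|c-x_*\|\le d_0$ stops within $T_3$ iterations.*

*Proof.* Put $r=\|\tilde x_1-c\|$, $a=\|\tilde x_1-x_*\|$ and $G=2M+Ld$. For $\theta\in(0,1]$, let $z=x_*+\theta(\tilde x_1-x_*)$. Inequality (3) with $(u,v,w)=(z,c,x_*)$ and the convexity of $\ell_c$ give

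$$0\le\frac{\phi(z)-\phi_*}{\theta}\le\ell_c(\tilde x_1)-\ell_c(x_*)+(2M+L\|z-c\|)\,a .$$

Let $\theta\downarrow0$, and note that $\ell_c(x_*)\ge\phi_*-Gd$ by (4). We obtain the linear lower bound

$$\ell_c(\tilde x_1)\ge\phi_*-G(d+a).\tag{7}$$

Since $m_1\ge\ell_c(\tilde x_1)+r^2/(2\lambda)$, inequalities (6) and (7) yield

$$r^2\le d^2-a^2+2\lambda G(d+a)=(d+\lambda G)^2-(a-\lambda G)^2 .$$

Thus $r\le d+\lambda G\le(1+\overline\lambda L)d_0+2\overline\lambda M\le2R$. By (4),

$$t_1\le\phi(\tilde x_1)-\ell_c(\tilde x_1)\le2Mr+Lr^2\le M^2+(1+L)r^2\le\bar t .$$

If the cycle continues past iteration $i$, then $t_1,t_i>\bar\varepsilon/2$ and $\alpha_i\le\kappa_2$. Hence

$$\bar\varepsilon/4<t_i-\bar\varepsilon/4\le\kappa_2\tau^{i-1}(\bar t-\bar\varepsilon/4),$$

and taking logarithms gives $i+1\le T_3$. ∎

We can now prove [3, Theorem 3.6] in a sharper form.

**Theorem 3.4.** *Let $\overline\lambda>\underline\lambda$ and $\lambda_0\in[\underline\lambda,\overline\lambda]$. The total number of iterations that Adaptive GPB performs to obtain $\hat y_k$ with $\phi(\hat y_k)-\phi_*\le\bar\varepsilon$ is at most*

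$$(2T_1+T_2-2)\,T_3\ \le\ T_1T_2T_3 .$$

*Proof.* We have $T_1\ge1$ and $T_2\ge2$, so the displayed inequality follows from $(T_1-1)(T_2-2)\ge0$.

Number all cycles consecutively, including the bad ones. Consider the $N$th cycle, and suppose that no earlier cycle has output an $\bar\varepsilon$-solution $\hat y_j$. Write $N=k+b+1$, where $k$ and $b$ count the earlier serious and bad cycles. By Lemma 3.2, $k\le T_1$ and the prox-center $\hat x_k$ is within $d_0$ of $x_*$. By Proposition 3.3, the cycle stops within $T_3$ iterations. It therefore suffices to show that $N\le2T_1+T_2-2$.

If $b=0$, then $N\le T_1+1\le2T_1+T_2-2$. Otherwise, let $\lambda'$ be the stepsize just after the $b$th bad cycle. It exceeds $2\underline\lambda$ by Lemma 3.1. Each bad cycle halves the stepsize and each serious cycle at most doubles it, so

$$2\underline\lambda<\lambda'\le2^{k-b}\,\overline\lambda\le2^{k-b+T_2-1}\,\underline\lambda .$$

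The exponent is an integer, so $b\le k+T_2-3$. Hence $N\le2k+T_2-2\le2T_1+T_2-2$. ∎

*Remark on the initial stepsize.* For arbitrary $\lambda_0>0$, the first assertion of Lemma 3.1 keeps all stepsizes between $\min\{\lambda_0,\underline\lambda\}$ and $\max\{\lambda_0,\overline\lambda\}$. The theorem and its proof then hold with these two numbers in place of $\underline\lambda$ and $\overline\lambda$ in $R$, $T_1$ and $T_2$.

In [3], the cost $T_2$ of finding a suitable stepsize multiplies $T_1$. In Theorem 3.4 it is paid only once, as it is for the methods of [2] and [7]. When $M>0$ and the other data are fixed, this saves a factor of order $\log(1/\bar\varepsilon)$.

## 4. Conclusion

The complexity bound for Adaptive GPB follows from (3) and (5) alone, for every admissible bundle update and without a bound on $\operatorname{dom}h$. The main simplification is the linear lower bound (7). With it, the single inequality (6) controls the initial gap of each cycle, the location of the prox-centers and their number.

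## Appendix A. Necessity of the conventions

These examples are not used in the proof. They show that the conventions of Section 3 cannot be dropped. In each of them $n=1$, $\mu=0$, $\bar\varepsilon=1/4$ and $x_*=\phi_*=0$. Note that $T_1T_2T_3$ does not depend on $\lambda_0$.

*Degenerate $T_1$ or $T_3$.* Take $f=0$, $h(u)=|u|/s$ and $x_0=s$, and let $s\downarrow0$. Since $\phi(x_0)=1$, at least one iteration is needed. With $(M,L)=(1,0)$, the unadjusted product $T_1T_2T_3$ tends to $0$. With $(M,L)=(0,1)$, we have $\bar t\to0$, and the formula for $T_3$ becomes undefined.

*Small $\lambda_0$.* Take $f=0$, $h(u)=|u|$, $x_0=1$ and $(M,L)=(1,0)$. Then $\Gamma_1=\phi$, so each cycle has one iteration and moves the prox-center by at most its stepsize. All points produced in the first $k$ iterations are therefore at least $1-2^k\lambda_0$. The number of iterations needed tends to infinity as $\lambda_0\downarrow0$.

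*Large $\lambda_0$.* Take $f(u)=u^2/2$, $h=0$, $x_0=1$ and $(M,L)=(0,1)$, with $\Gamma_1=\ell_c$ and the OneCut update. A cycle with $c=\tilde y_0=1$ and $\lambda\ge2$ has

$$t_1=\frac\lambda2,\qquad t_2\ge-\Gamma_2(1)=\frac{(1-\tau)\lambda^2-1}{2}.$$

It is therefore bad for all sufficiently large $\lambda$. The number of initial bad cycles tends to infinity as $\lambda_0\to\infty$.
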